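\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amsfonts,amsthm,thmtools,thm-restate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\D}{\mathcal{D}}
\newcommand{\vals}{\mathbf{v}}
\newcommand{\alloc}{\mathbf{x}}

\begin{document}

\title{A Short Proof of the Information Bounds\\ for Sequential Price Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Brero, Eden, Gerstgrasser, Parkes and Rheingans-Yoo on {\em sequential price mechanisms} with $n$ agents and $m$ items. The theorem says that the current allocation and the set of remaining agents suffice to act optimally, and that $\Omega(\min\{n,m\}\log\max\{n,m\})$ bits can be necessary. We obtain both parts by asking where two runs of a policy first disagree. The proof is self-contained, treats all ratios of agents to items at once, and covers randomized policies.
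\end{abstract}

\section{Introduction}

Posting prices is among the simplest ways to allocate goods. In a {\em sequential price mechanism} (SPM), a seller approaches the agents one at a time, quotes prices for the unsold items, and lets each agent buy what she likes. The agents have nothing to strategize about. The seller has a harder job: when valuations are correlated, each purchase is evidence about whom to approach next and what to charge.

\citet{brero2021} proposed to learn the seller's policy by reinforcement learning, and asked how much of the past the policy has to see. Their Theorem~1 gives two answers. For any objective, it is enough to see the allocation so far and the agents who remain. And for welfare with unit-demand agents, no substantially shorter summary works in general.

\paragraph{Our Contribution.}
We derive both answers from one observation: two runs of a deterministic policy can part ways only when an agent answers the same offer with two different bundles.

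The only earlier proof we know of is the original one \citep[Appendix~B.1]{brero2021}. We keep two of its ideas: the allocation determines the history of a deterministic policy, and a random matching can set the price of an extra item that two extra agents compete for. The simplifications are as follows.
\begin{itemize}
\item For sufficiency, the original invokes the theory of Markov decision processes and rebuilds the history by induction. We fix the random seed and apply the observation.
\item For the lower bound, the original embeds scaled copies of a separate example with two random agents (its Proposition~1), and considers whichever of them is visited first. We leave just one value uncertain once the matching is known. The observation then fixes that agent's price in any visiting order, and no auxiliary result is needed.
\item The original treats $m>2n$ and $m=O(n)$ separately, and only sketches the second case.\footnote{The sketch counts $\Omega(m^n)$ matchings between $n$ agents and $m$ items. There are at most $(n+1)^m$, so this step needs repair when $m$ is much smaller than $n$. Our count covers that range too.} We use one setting and a one-line count.
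\end{itemize}

\paragraph{Further Related Work.}
\citet{adamczyk2015} study the revenue of sequential posted prices under correlated valuations. \citet{nisan2006} show that any protocol that finds an efficient allocation must also find supporting prices, and deduce communication lower bounds. \citet{dobzinski2016} measures a truthful mechanism by the number of menus it may show to one agent. In one of his examples, one player's message is the index of the price shown to another.

Our lower bound is a menu count of this kind. That an agent's offer cannot depend on her own value is the taxation principle, and the price that efficiency forces is essentially the second price of \citet{vickrey1961}. Fixing a seed and looking at a first disagreement are standard arguments about decision trees. We use none of these works as a black box.

\section{Preliminaries}

\paragraph{Economic Framework.}
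We work in the model of \citet{brero2021}. Items $[m]=\{1,\ldots,m\}$ are to be divided among agents $[n]$. Agent $i$ has a private valuation $v_i:2^{[m]}\to\mathbb{R}_{\ge0}$, which is {\em unit-demand} if $v_i(\emptyset)=0$ and $v_i(x)=\max_{j\in x}v_i(\{j\})$ otherwise. The profile $\vals$ is drawn from a distribution $\D$, with arbitrary correlation. An outcome consists of payments $\boldsymbol{\tau}$ and an {\em allocation} $\alloc=(x_1,\ldots,x_n)$ of disjoint bundles, or equivalently a binary allocation matrix. The designer maximizes the expectation of an objective $\mathsf{g}(\alloc,\boldsymbol{\tau};\vals)$, such as the {\em welfare} $\sum_i v_i(x_i)$. As usual, all maps are measurable and expected objectives are finite.

\paragraph{Sequential Price Mechanisms.}
An SPM has $n$ rounds. In each it takes an {\em action} $(i,p)$, which names a {\em remaining} (not yet visited) agent $i$ and prices $p\in\mathbb{R}^m_{\ge0}$. The agent takes a bundle $x$ of unsold items that maximizes $v_i(x)-\sum_{j\in x}p_j$, pays for it, and leaves. She may break ties by any fixed rule that depends only on her own valuation and on the play so far.

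\paragraph{Learning Framework.}
A {\em history} lists the actions and chosen bundles of the rounds played so far. A {\em policy} picks the next action from the history, possibly at random. Its coin tosses form a {\em seed}, independent of $\vals$, and fixing the seed makes it deterministic.

\begin{definition}[Statistic]
A {\em statistic} is any map $S$ from histories to a set $\Sigma$. Its {\em size} is $\log_2|\Sigma|$ bits. A policy {\em uses only} $S$ if there are action distributions $(\pi_\sigma)_{\sigma\in\Sigma}$ such that, on reaching history $h$, it draws its action afresh from $\pi_{S(h)}$.
\end{definition}

\section{The Information Needed by Optimal SPMs}\label{sec:main}

In this section we state the theorem and explain the idea. The full proof is in Appendix~\ref{sec:proofs}.

\begin{restatable}[Brero et al.]{theorem}{thmmain}\label{thm:main}
(a) For every distribution and objective, each policy is matched or beaten by a deterministic policy that uses only the current allocation and the set of remaining agents. In particular, whenever an optimal policy exists, one of this form does.

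(b) For all $n\ge3$ and $m\ge2$, there is a distribution of unit-demand valuations for which welfare-optimal policies exist, and each of them needs a statistic of size $\Omega(\min\{n,m\}\log\max\{n,m\})$.
\end{restatable}

For (a), the agent at whom two runs part ways keeps her bundle, so the disagreement stays visible in the allocation. For (b), the purchases of $n-2$ agents spell out a number $k$, and the other two agents, Alice and Bob, compete for the last item. Bob values it at $3k$ and Alice at $3k\pm1$. Only Alice's choice can separate the two signs, so her price must be within $1$ of $3k$. Each $k$ therefore calls for a different action.

The range of $n$ and $m$ in (b) omits only degenerate cases.\footnote{For $m=1$ the bound is $\Omega(\log n)$ and holds for every policy: a value of the statistic that recurred within a run would, with positive probability, name the same agent twice. For $n\le2$ the bound fails, since it is welfare-optimal to offer the last agent zero prices, and so two actions suffice.} The constant in the $\Omega$ is absolute.

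\section{Conclusion}

Comparing two runs shows both that the allocation records everything a deterministic policy has seen, and that an optimal policy may need a separate price for each matching. Like the original, our lower bound relies on exact optimality and on exponentially many possible values. It would be interesting to know how much information is needed to come within a constant factor of the best SPM.

\appendix
\section{Omitted Proofs from Section~\ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\thmmain*

Lemma~\ref{lem:suff} gives (a) and Lemma~\ref{lem:lb} gives (b). Under a deterministic policy, equal histories lead to equal actions. Hence:
\begin{equation}
\text{\em Two runs first disagree, if ever, when one agent answers the same offer differently.}\tag{$*$}\label{eq:star}
\end{equation}

\begin{lemma}\label{lem:suff}
Each policy is matched or beaten by a deterministic policy that uses only the current allocation and the {\em number} of remaining agents.
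\end{lemma}

\begin{proof}
The expected objective is an average over seeds, so some seed does at least as well. Fix it. Take two distinct histories of equal length that the resulting policy can produce. By~\eqref{eq:star}, some agent takes different bundles in them. She is never visited again, so the two allocations differ. Thus the allocation and the number of remaining agents determine the history, and with it the next action.
\end{proof}

\begin{lemma}\label{lem:lb}
Let $n\ge3$ and $m\ge2$, and let $K$ be the number of matchings, of any size, between agents $[n-2]$ and items $[m-1]$. There is a distribution of unit-demand valuations for which welfare-optimal policies exist, and each of them needs a statistic with at least $K$ values.
\end{lemma}

\begin{proof}
List the matchings as $\mu_1,\ldots,\mu_K$, and call agents $n-1$ and $n$ Alice and Bob. Let $\D$ be uniform on the $2K$ unit-demand profiles $\vals^{k,\pm}$ in which
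\begin{itemize}
\item each agent matched by $\mu_k$ has value $1$ for her matched item,
\item Alice has value $3k\pm1$ for item $m$, and Bob has value $3k$ for it,
\end{itemize}
and all other item values are $0$. An allocation is {\em efficient} (has maximum welfare) exactly when each matched agent gets her item, and item $m$ goes to Alice under $\vals^{k,+}$ and to Bob under $\vals^{k,-}$.

One policy is always efficient. It offers all items at price $1/2$ to agents $1,\ldots,n-2$, whose purchases form $\mu_k$ and so reveal $k$. It then posts price $3k$ to Alice and price $1/2$ to Bob. Hence optimal policies exist, and each is efficient with probability one on every profile $\vals^{k,\pm}$.

Run any optimal policy on $\vals^{k,+}$ and on $\vals^{k,-}$ with the same seed. Only Alice's valuation differs, so by~\eqref{eq:star} the runs agree up to and including her offer. With probability one, she takes item $m$ when it adds $3k+1$ to her value and declines it when it adds $3k-1$. Her price therefore satisfies
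\[
p_m\in I_k:=[3k-1,\;3k+1].
\]
The $K$ intervals $I_k$ are disjoint. So a deterministic policy takes at least $K$ different actions, and its statistic has at least $K$ values.

The same count applies to a randomized policy, whose statistic we may assume has finitely many values. For each $k$, pick a value $\sigma_k$ that occurs in Alice's round with positive probability under $\vals^{k,+}$. Conditioned on naming Alice, $\pi_{\sigma_k}$ puts $p_m$ in $I_k$ with probability one, so the $\sigma_k$ are distinct.
\end{proof}

It remains to estimate $K$. Let $s=\min\{n-2,m-1\}$ and $\ell=\max\{n-2,m-1\}$. Counting only the matchings of size $s$,
\begin{equation}\label{eq:count}
K\ \ge\ \binom{\ell}{s}\,s!\ \ge\ (\ell/s)^s\,(s/e)^s\ =\ (\ell/e)^s .
\end{equation}
Since $s\ge\min\{n,m\}/3$ and $\ell\ge\max\{n,m\}/3$, we get $\log K=\Omega(\min\{n,m\}\log\max\{n,m\})$. (The finitely many pairs with $\max\{n,m\}<9$ are covered by $K\ge2$.) Theorem~\ref{thm:main} is proved.

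\medskip
The two lemmas also recover the tight bound of \citet[Corollary~3]{brero2021}, and identify its leading constant.

\begin{corollary}
Let $n\ge3$ and $m\ge2$, and suppose that unit-demand agents break ties so as to take at most one item. In the worst case over unit-demand distributions that admit a welfare-optimal policy, the smallest statistic supporting such a policy has size $\Theta(\min\{n,m\}\log\max\{n,m\})$. As $\min\{n,m\}\to\infty$, this size is $(1+o(1))\min\{n,m\}\log_2\max\{n,m\}$.
\end{corollary}

\begin{proof}
An allocation is specified by giving each member of the smaller side of the market a partner on the other side, or none. So the statistic of Lemma~\ref{lem:suff} takes at most $n\,(\max\{n,m\}+1)^{\min\{n,m\}}$ values. The lower bounds follow from Lemma~\ref{lem:lb} and~\eqref{eq:count}, using $s\ge\min\{n,m\}-2$ for the leading constant.
\end{proof}

\end{document}
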